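# Sharp lower limits on the false alarm probability of non-sinusoidal periodograms

Claude

*Autonomous unpublished manuscript*

## Abstract

The significance of a peak in a non-sinusoidal least-squares periodogram is usually assessed by the Rice method, which estimates the false alarm probability (FAP) from above. This paper determines how small the true FAP can be when the errors are independent and Gaussian. We first allow arbitrary timings and weights, and any continuous signal shape that has a zero or fitted mean and is not absorbed by the base model at any phase. If the amplitude may have either sign, then ${\rm FAP}(z)\ge e^{-z}$ at every level $z$, with equality for the Lomb–Scargle periodogram at a known frequency. If the amplitude is non-negative, the best possible limit is $\frac12e^{-z}+\frac12{\rm erfc}\sqrt z$. Both results follow from an exact distributional identity for Gaussian maxima.

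We then consider the idealized model of uniform phase coverage, for shapes with a finite Rice coefficient $q$. Here the limit $e^{-z}$ holds for non-negative amplitudes too. For a frequency band of normalized width $W$, and timings with a sufficiently regular density, we prove that ${\rm FAP}\ge(1-C/z)[1-\exp(-W\sqrt z\,e^{-z})]$ for $z\ge3$. The constant $C$ depends on neither the shape nor the band, and the sinusoid attains this limit asymptotically. In this model the Rice formulae can therefore overestimate a small FAP by a factor of $\sqrt q$ at a known frequency, and asymptotically by $q$ in a band, but not by more.

## 1 Introduction

The periodogram of Lomb (1976) and Scargle (1982), hereafter LS, measures how much a least-squares fit improves when a sinusoid is added to the model. A peak of height $z$ is judged by its false alarm probability, the chance that noise alone would produce a higher one. At a known frequency this probability is $e^{-z}$. For a frequency band, Baluev (2008), building on Davies (1987), obtained

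$$
{\rm FAP}(z)\lesssim\tau+e^{-z},\qquad \tau=W\sqrt z\,e^{-z}, \tag{1}
$$

where $W$ is the width of the band multiplied by the effective length of the time series.

Baluev (2013), hereafter B13, extended this approach to non-sinusoidal signals, including the von Mises model. The Keplerian model was treated later (Baluev 2015). For a signal $Kg(2\pi ft+\lambda)$ of fixed zero-mean shape $g$, with $K\ge0$ and uniform phase coverage, section 6.1 of B13 gives the upper estimates

$$
M_{\rm single}=\sqrt q\,e^{-z},\qquad M_{\rm band}=q\tau+\sqrt q\,e^{-z},\qquad q=\overline{g'^2}\big/\overline{g^2}, \tag{2}
$$

for a known and an unknown frequency. B13 also observes that $q\ge1$, with equality only for the sinusoid.

This observation compares two upper estimates, so it does not order the probabilities themselves. Could a shape tuned to the sampling or to the threshold produce fewer false alarms than the sinusoid? And how much could any refinement of (2) gain? We obtain the following answers.

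1. For arbitrary sampling, under two mild conditions given in Section 2, an amplitude of free sign always gives ${\rm FAP}\ge e^{-z}$. For $K\ge0$ the sharp limit is about half of this (Theorem 1).
2. In the model of uniform phase coverage, ${\rm FAP}\ge e^{-z}$ for $K\ge0$ as well (Theorem 2).
3. In the same model, for timings with a regular density and any band with $W\ge1$, every shape has at least $1-O(z^{-1/2})$ times the FAP of the sinusoid (Theorem 3).
4. For each value of $q$ there are shapes whose FAP in this model is arbitrarily close to that of the sinusoid (Section 6.2).

The existing theory of smooth Gaussian fields does not supply such limits. The Rice and Euler characteristic formulae are asymptotically exact for each fixed regular field (Azaïs & Delmas 2002; Taylor, Takemura & Adler 2005), but item 4 shows that the convergence is not uniform in the shape. The record method works at all levels but gives upper bounds (Azaïs & Pham 2013). Second-moment lower bounds (Berman 1992; Azaïs & Wschebor 2009) have to be evaluated for each covariance separately. The comparison of Slepian (1962) would need a correlation of at most $\cos\lambda$ at every phase lag $\lambda$, which generally fails. The only universal lower bound we know of comes from a single template. It is ${\rm erfc}\sqrt z\sim e^{-z}/\sqrt{\pi z}$ for a free sign.

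The closest relatives of Theorem 1 are geometric. Waist inequalities compare the neighbourhoods of a subset of a sphere with those of a great subsphere (Gromov 2003). They are known, in particular, for zero sets of odd maps and for minimal submanifolds (Akopyan & Karasev 2018). Shapes with $g(x+\pi)=-g(x)$ belong to this circle of ideas, but a general template curve is neither centrally symmetric nor minimal. For such a curve, Crofton's formula bounds the length (see Akopyan, Hubard & Karasev 2016), which concerns only the limit $z\to\infty$.

Section 2 fixes the notation. Section 3 derives the identity and applies it to arbitrary sampling. Section 4 treats uniform phase coverage, and Section 5 an unknown noise level. Section 6 gives the examples that establish sharpness.

## 2 Definition of the periodograms

We use the setting of B13. There are $N$ measurements at times $t_i$, with independent Gaussian errors of known standard deviations $\sigma_i$. The space of data vectors carries the scalar product with weights $1/\sigma_i^2$. The base model is a linear subspace of dimension $d_{\mathcal H}$. Its orthogonal complement $\mathcal V$ has dimension $N_{\mathcal H}=N-d_{\mathcal H}$. Under the base hypothesis, the vector $\xi$ of residuals is a standard Gaussian vector in $\mathcal V$.

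Let $g$ be continuous and $2\pi$-periodic, and let $\tilde h(f,\lambda)$ be the projection onto $\mathcal V$ of the vector with entries $g(2\pi ft_i+\lambda)$. The normalized template and the associated Gaussian field are

$$
\psi=\tilde h/|\tilde h|,\qquad \eta=\xi\cdot\psi .
$$

Fitting the amplitude reduces $\chi^2$ by $\eta^2$, and the fitted amplitude has the sign of $\eta$. The periodogram is half of this reduction. Writing $u=\sqrt{2z}$ throughout, we have

$$
{\rm FAP}_+(z)=\Pr\{\max\eta>u\},\qquad {\rm FAP}_\pm(z)=\Pr\{\max|\eta|>u\}
$$

for $K\ge0$ and for $K$ of either sign, respectively. The maximum is over $\lambda$, and also over $f$ if the frequency is unknown. Scanning further parameters can only increase these probabilities.

For arbitrary sampling we assume, at the frequency considered, that

- **(A)** $g$ has zero mean, or the base model contains a free constant;
- **(B)** $\tilde h(\lambda)\ne0$ for every $\lambda$.

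Condition (B) says that the template is defined at every phase. Condition (A) gives $\int_0^{2\pi}\tilde h(\lambda)\,d\lambda=0$. Hence, for every $y\in\mathcal V$,

$$
\int_0^{2\pi}|\tilde h(\lambda)|\;y\cdot\psi(\lambda)\,d\lambda=0. \tag{3}
$$

The continuous function $y\cdot\psi(\lambda)$ therefore has a zero, and it takes both signs unless it vanishes identically.

## 3 Bounding the false alarm probability for arbitrary sampling

### 3.1 The basic identity

The idea is to draw a second, independent realization of the noise and to keep only those convex combinations of templates that are orthogonal to it. This removes exactly one $\chi^2$ degree of freedom from the squared maximum, however non-linear the model is.

**Lemma 1.** *Let $\Gamma$ be a compact set of unit vectors in $\mathcal V$, and put $H(x)=\max_{\psi\in\Gamma}x\cdot\psi$. Assume that $H(\xi)>0$ almost surely. Let $\xi'$ be an independent copy of $\xi$, and define*

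$$
\rho=\max\{\xi\cdot v:\ v\in{\rm conv}\,\Gamma,\ \ \xi'\cdot v=0\}.
$$

*Then $\rho\ge0$, and for a standard normal variable $\gamma$ independent of $\rho$,*

$$
H(\xi)^2\ \overset{d}{=}\ \rho^2+\gamma^2. \tag{4}
$$

When $\Gamma$ consists of the unit vectors of a convex cone, (4) is a form of the spherical Crofton formula (see Schneider & Weil 2008). Here $\Gamma$ need not be convex or smooth.

*Proof.* By continuity, $H\ge0$ everywhere. Almost surely $H(\xi')>0$ and $H(-\xi')>0$, so the convex function $s\mapsto H(\xi+s\xi')$ tends to infinity as $s\to\pm\infty$. By the minimax theorem its minimum is

$$
\max_{v\in{\rm conv}\,\Gamma}\ \inf_s\ (\xi+s\xi')\cdot v=\rho .
$$

In particular, $\rho\ge0$. Fix $a>0$. The locally Lipschitz function $b(s)=\exp[-aH(\xi+s\xi')^2/2]$ rises from $0$ to $e^{-a\rho^2/2}$ and then falls back to $0$. Therefore

$$
e^{-a\rho^2/2}=\frac12\int_{-\infty}^{\infty}|b'(s)|\,ds. \tag{5}
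$$

For fixed $s$, the vectors

$$
y=\frac{\xi+s\xi'}{\sqrt{1+s^2}},\qquad y'=\frac{\xi'-s\xi}{\sqrt{1+s^2}}
$$

are independent and standard Gaussian, and $\xi'=(sy+y')/\sqrt{1+s^2}$. The convex function $H$ is almost surely differentiable at $y$. Its gradient is then the maximizing vector $\psi^*\in\Gamma$. Since $|\psi^*|=1$, the variable $\gamma_0=\psi^*\cdot y'$ is standard normal and independent of $y$. Writing $H=H(y)$, we have

$$
H(\xi+s\xi')=\sqrt{1+s^2}\,H,\qquad \frac{d}{ds}H(\xi+s\xi')=\psi^*\cdot\xi'=\frac{sH+\gamma_0}{\sqrt{1+s^2}} .
$$

It follows that

$$
|b'(s)|=aH\,|sH+\gamma_0|\,e^{-a(1+s^2)H^2/2}.
$$

The law of $(H,\gamma_0)$ does not depend on $s$. We take expectations in (5) and substitute $x=sH$, which is allowed because $H>0$:

$$
\mathbb E\,e^{-a\rho^2/2}=\frac a2\;\mathbb E\,e^{-aH^2/2}\int_{-\infty}^\infty\mathbb E|x+\gamma_0|\;e^{-ax^2/2}\,dx .
$$

The integral is $\sqrt{2\pi/a}$ times the mean modulus of a centred normal variable of variance $1+1/a$. It equals $2\sqrt{1+a}/a$. Thus

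$$
\mathbb E\,e^{-aH^2/2}=(1+a)^{-1/2}\,\mathbb E\,e^{-a\rho^2/2}=\mathbb E\,e^{-a(\rho^2+\gamma^2)/2}.
$$

Uniqueness of the Laplace transform gives (4). ∎

### 3.2 Applying the identity to periodograms

**Theorem 1.** *Fix any timings, weights, linear base model, frequency and continuous shape satisfying (A) and (B). Then, for every $z>0$,*

$$
{\rm FAP}_\pm(z)\ge e^{-z}, \tag{6}
$$

$$
{\rm FAP}_+(z)\ge\tfrac12e^{-z}+\tfrac12\,{\rm erfc}\sqrt z. \tag{7}
$$

*Equality holds in (6) if and only if the templates $\psi(\lambda)$ span a plane, as they do for the sinusoid.*

*Proof.* By (3), the function $\xi'\cdot\psi(\lambda)$ has a zero. Let $\lambda_0$ be its smallest zero in $[0,2\pi]$. Since $\lambda_0$ depends only on $\xi'$, the variable $\gamma'=\xi\cdot\psi(\lambda_0)$ is standard normal. Take a standard normal $\gamma$ independent of $(\xi,\xi')$.

For $\Gamma=\{\pm\psi(\lambda)\}$ we have $\rho\ge|\gamma'|$. Lemma 1 gives

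$$
{\rm FAP}_\pm(z)=\Pr\{\rho^2+\gamma^2>2z\}\ge\Pr\{\gamma'^2+\gamma^2>2z\}=e^{-z}.
$$

For $\Gamma=\{\psi(\lambda)\}$, the positivity required by the lemma follows from (3), and $\rho\ge\max(\gamma',0)$. Separating the two signs of $\gamma'$ gives (7).

It remains to settle equality in (6). By (3) the span of the templates has dimension at least two. If it is a plane, then every line through the origin in that plane contains a template, again by (3). So $\{\pm\psi(\lambda)\}$ is the whole unit circle, and equality holds.

If the span has dimension at least three, the section of ${\rm conv}\{\pm\psi(\lambda)\}$ by $\xi'^\perp$ has dimension at least two. For each $\xi'$ we then have $\rho>|\gamma'|$ on a non-empty open cone of vectors $\xi$. Rescaling $\xi$ within this cone and taking $\gamma$ small shows that the event $\rho^2+\gamma^2>2z>\gamma'^2+\gamma^2$ has positive probability. Hence (6) is strict. ∎

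No lower limit that tends to one as $W$ grows can hold for arbitrary sampling, because $\max\eta^2\le|\xi|^2$ whatever the band. To treat a frequency scan we turn to the approximation that underlies (2).

## 4 Lower limits under uniform phase coverage

### 4.1 The model

Let $g$ have zero mean and finite $q$. After normalization,

$$
g(x)=\sum_{k\ge1}a_k\cos(kx+\alpha_k),\qquad a_k\ge0,\qquad \sum_k a_k^2=1,\qquad q=\sum_k k^2a_k^2 .
$$

In particular, $\sum a_k<\infty$. Let the weighted distribution of the timings have bounded support. Its spectral window is $w(f)=\overline{e^{2\pi ift}}$, and its effective length is $T_{\rm eff}=\sqrt{4\pi\,{\rm Var}\,t}$.

Uniform phase coverage replaces a sum over the observations by an average over the time and over an independent uniform phase. Two templates separated by $(f,\lambda)$ then have the correlation

$$
r(f,\lambda)=\sum_k a_k^2\,{\rm Re}\big[e^{ik\lambda}w(kf)\big]. \tag{8}
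$$

In this section $\eta$ is, by definition, the continuous centred stationary Gaussian field with covariance (8). Equivalently,

$$
\eta(f,\lambda)={\rm Re}\sum_k a_ke^{ik\lambda}Z_k(kf), \tag{9}
$$

where the $Z_k$ are independent stationary circular complex Gaussian processes with covariance $2w$.

The gradient covariance of this field is exactly the matrix from which B13 derives (2). When the timings have a density, (8) is the limit of the actual correlation as $N\to\infty$ and a band of fixed width is then moved to high frequencies, by the Riemann–Lebesgue lemma. The model omits finite-sample effects and coincidences between different harmonics of different trial frequencies.

For the sinusoid, $\max_\lambda\eta=|Z_1(f)|$. The mean number of up-crossings of $u$ by this envelope is exactly $\tau$, so (1) is a rigorous inequality in this model (Davies 1987; Baluev 2008):

$$
{\rm FAP}_{\rm LS}(z)\le\tau+e^{-z}. \tag{10}
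$$

### 4.2 Known frequency

Uniform coverage removes the factor of two between (6) and (7).

**Theorem 2.** *In the model (8), at a fixed frequency, ${\rm FAP}_+(z)\ge e^{-z}$ for every shape and every $z>0$.*

The proof adapts the classical principle of harmonic measure (Löwner's lemma; see Nevanlinna 1970).

*Proof.* Put $F(s)=\sum_k a_kZ_k(0)s^k$. Almost surely $F$ is non-constant, analytic in the unit disc and continuous on its closure. Also $F(0)=0$ and $\eta(0,\lambda)={\rm Re}\,F(e^{i\lambda})$. The image $\Omega$ of the open disc is open. Let $E$ be its intersection with the circle $|v|=u$, and let $|E|$ be the fraction of that circle which $E$ occupies.

Define $\omega(v)$ for $|v|<u$ as the Poisson integral of the indicator of $E$, and put $\omega(v)=1$ for $|v|\ge u$. Since $E$ is relatively open, $\omega$ is continuous on $\Omega$. It is harmonic off the circle and takes its largest value, $1$, on $E$. So $\omega$ is superharmonic on $\Omega$, and $\omega\circ F$ is superharmonic in the disc. For $0<s<1$ this gives

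$$
|E|=\omega(F(0))\ge\frac1{2\pi}\int_0^{2\pi}\omega\big(F(se^{i\lambda})\big)\,d\lambda\ge\frac1{2\pi}\,{\rm meas}\{\lambda:|F(se^{i\lambda})|\ge u\}.
$$

The law of $F$ is unchanged by multiplication by $e^{i\theta}$, so $\mathbb E|E|=\Pr\{u\in\Omega\}$. Each $F(se^{i\lambda})$ is a circular complex Gaussian variable. Taking expectations therefore yields

$$
\Pr\{u\in\Omega\}\ge\exp\Big(-z\Big/\sum_k a_k^2s^{2k}\Big),
$$

and the right-hand side tends to $e^{-z}$ as $s\to1$. If $u\in\Omega$, then ${\rm Re}\,F>u$ somewhere in the disc. By the maximum principle the same is true somewhere on its boundary. ∎

### 4.3 Unknown frequency

Now assume that the timings have a density of bounded variation. This permits any finite number of observing seasons. Besides $q$ we need the harmonic mean of the harmonic numbers,

$$
p=\Big(\sum_k a_k^2/k\Big)^{-1},\qquad 1\le p\le\sqrt q .
$$

**Theorem 3.** *In the model (8), let the timings have a compactly supported density of bounded variation. There is a constant $C$, depending only on that density, such that for every shape, every $W>0$ and every $z\ge3$,*

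$$
{\rm FAP}_+(z)\ge\Big(1-\frac Cz\Big)\big(1-e^{-p\tau}\big), \tag{11}
$$

*whereas for the sinusoid*

$$
{\rm FAP}_{\rm LS}(z)\le\Big(1+\frac Cz\Big)\big(1-e^{-\tau}\big)+e^{-z}. \tag{12}
$$

*Consequently ${\rm FAP}_+\ge[1-O(z^{-1/2})]\,{\rm FAP}_{\rm LS}$, uniformly over all shapes and all $W\ge1$.*

The expression $1-e^{-\tau}$ is the alias-free approximation of Baluev (2008). The point of the theorem is that it serves as a lower limit even when the shape depends on $z$ and $W$.

We choose the time unit so that $T_{\rm eff}=1$, and the band then has width $W$. The assumptions on the density give

$$
|w(f)|=1-\tfrac\pi2f^2+O(f^4),\qquad |w(f)|<1\ \ (f\ne0),\qquad |w(f)|\le C/|f|. \tag{13}
$$

Below, $C$ and all implied constants depend only on the density, and $C$ may change from line to line. We begin with a bound that is sharp for small probabilities.

**Lemma 2.** *Under the assumptions of Theorem 3,*

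$$
{\rm FAP}_+(z)\ge\frac{p\tau}{1+p\tau+C/z}. \tag{14}
$$

*Proof. Step 1: a second moment.* Let $A_\epsilon$ be the fraction of the domain $[0,W]\times[0,2\pi]$ on which $u<\eta<u+\epsilon$. We use a thin layer because, in two dimensions, its area around a parabolic peak does not depend on the height of the peak. This makes the second-moment method asymptotically exact.

Let $\varphi$ be the standard normal density. For $|r|<1$ and $x,y\ge u$, the standard bivariate normal density with correlation $r$ satisfies

$$
\frac1{2\pi\sqrt{1-r^2}}\exp\Big[-\frac{(x+y)^2}{4(1+r)}-\frac{(x-y)^2}{4(1-r)}\Big]\le\varphi(u)^2L(r),
$$

where

$$
L(r)=\frac1{\sqrt{1-r^2}}\,\exp\frac{2zr}{1+r}.
$$

Let $J$ be the mean of $L(r)$ over two independent uniform points of the domain. Their correlation obeys $|r|<1$ whenever the frequencies differ. Then $\mathbb EA_\epsilon^2\le\epsilon^2\varphi(u)^2J$, while $\mathbb EA_\epsilon/\epsilon\to\varphi(u)$ as $\epsilon\to0$. Since $\Pr\{A_\epsilon>0\}\ge(\mathbb EA_\epsilon)^2/\mathbb EA_\epsilon^2$, we obtain

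$$
{\rm FAP}_+(z)\ge1/J. \tag{15}
$$

*Step 2: reduction to the sinusoid.* With $y=1+r\in(0,2)$, write $L=e^{2z}\ell(y)(2-y)^{-1/2}$, where $\ell(y)=y^{-1/2}e^{-2z/y}$. We have

$$
\frac{\ell'}{\ell}=\frac{2z-y/2}{y^2},\qquad \frac{\ell''}{\ell}=\frac{4z^2-6zy+3y^2/4}{y^4},
$$

and both are positive for $z\ge3$. So $L$ is a product of positive, increasing, convex functions, and is itself increasing and convex.

The correlation (8) is a convex combination of the correlations of single harmonics. Jensen's inequality gives

$$
\frac1{2\pi}\int_0^{2\pi}L\big(r(f,\lambda)\big)\,d\lambda\le\sum_k a_k^2\,\Lambda\big(|w(kf)|\big),\qquad \Lambda(s)=\frac1{2\pi}\int_0^{2\pi}L(s\cos\lambda)\,d\lambda .
$$

It also gives $\Lambda\ge L(0)=1$. The difference of two uniform frequencies has density at most $1/W$. Substituting $kf$ for $f$ in the $k$th term, we find

$$
J\le1+\frac I{pW},\qquad I=\int_{-\infty}^\infty\big[\Lambda(|w(f)|)-1\big]\,df. \tag{16}
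$$

The integral $I$ no longer involves the shape.

*Step 3: estimating $I$.* On $[-\frac12,\frac12]$ we have $|L''|\le Cz^2e^{2z/3}$. The linear Taylor term of $L$ averages to zero over $\lambda$, so $\Lambda(s)-1\le Cz^2e^{2z/3}s^2$ for $0\le s\le\frac12$. Since $w$ is square integrable, the frequencies with $|w|\le\frac12$ contribute $O(z^2e^{2z/3})$ to $I$.

The remaining frequencies form a bounded set. Take $\lambda\in[-\pi,\pi]$, put $d^2=\pi f^2+\lambda^2$, and fix a small $d_0>0$. By (13), for $d\ge d_0$ we have $|w(f)|\cos\lambda\le r_0$ with a constant $r_0<1$. As $L$ is increasing, this region contributes $O(e^{(1-c)z})$ for some $c>0$.

For $d<d_0$ we have $|w(f)|\cos\lambda=1-d^2/2+O(d^4)$, so

$$
L\big(|w(f)|\cos\lambda\big)=\frac{e^z}{d}\,\big[1+O(d^2)\big]\exp\Big\{-\frac{zd^2}4\big[1+O(d^2)\big]\Big\}.
$$

In polar coordinates for $(\sqrt\pi f,\lambda)$, the factor $1/d$ cancels. Laplace's method shows that this region contributes

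$$
\frac{e^z}{\sqrt\pi}\int_0^\infty e^{-zx^2/4}\,dx\;\big[1+O(1/z)\big]=\frac{e^z}{\sqrt z}\big[1+O(1/z)\big].
$$

Hence $I\le(1+C/z)\,e^z/\sqrt z$. Together with (15) and (16), this proves (14). ∎

To pass from (14) to (11) we show that separated parts of the band are nearly independent. The argument is a version of the sprinkled decoupling of Muirhead (2023).

*Proof of Theorem 3.* By enlarging $C$ we may assume that $z$ is large. For (12) this uses (10) and the inequality $\min(\tau,1)\le2(1-e^{-\tau})$.

If $p\tau\le1/z$, then (11) follows from (14), and (12), where $p=1$, follows from (10). If $p\tau>z$, then (12) is trivial, and (11) follows from the case $p\tau=z$ by shrinking the band. So we assume

$$
1/z\le p\tau\le z .
$$

Split the band into $n=\lceil z^2\rceil$ equal cells. Call the last fraction $z^{-2}$ of each cell a gap, and the rest a block. Let $M_j$ be the maximum of $\eta$ over the $j$th block and all phases. Different blocks are at least $W/(nz^2)$ apart, and $pW\ge e^zz^{-3/2}$. By (8) and (13), the correlations between different blocks are at most

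$$
\kappa=C\sum_k a_k^2\,\frac{nz^2}{kW}=\frac{Cnz^2}{pW}\le Cz^{11/2}e^{-z}
$$

in absolute value.

We use the Gaussian covariance identity (Houdré, Pérez-Abreu & Surgailis 1998). If $X$ is a centred Gaussian vector, $X'$ is an independent copy, and $A,B$ are smooth functions with bounded gradients, then

$$
{\rm Cov}\big(A(X),B(X)\big)=\int_0^1\sum_{i,j}{\rm Cov}(X_i,X_j)\;\mathbb E\Big[\partial_iA(X)\,\partial_jB\big(sX+\sqrt{1-s^2}\,X'\big)\Big]\,ds .
$$

Suppose that $A$ and $B$ depend on disjoint sets of blocks and have Lipschitz constants $K_A$ and $K_B$ in the maximum norm. Then $\sum_i|\partial_iA|\le K_A$ and $\sum_j|\partial_jB|\le K_B$, so $|{\rm Cov}(A,B)|\le\kappa K_AK_B$. By smoothing and by refining a finite grid, this bound extends to bounded Lipschitz functions of the $M_j$.

Let $R:\mathbb R\to[0,1]$ have Lipschitz constant $K_R\le Cz^{3/2}$. A product of at most $n$ factors $R(M_j)$ has Lipschitz constant at most $nK_R$. Splitting off one factor at a time gives

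$$
\Big|\,\mathbb E\prod_{j=1}^nR(M_j)-\big[\mathbb ER(M_1)\big]^n\Big|\le n^2\kappa K_R^2\le\varepsilon,\qquad \varepsilon=Cz^{13}e^{-z}. \tag{17}
$$

For the lower limit, let $R$ fall linearly from $1$ at $\sqrt{2z}$ to $0$ at $\sqrt{2(z+1/z)}$, and be constant elsewhere. Apply Lemma 2 to one block at the level $z+1/z$. Since $p\tau/n\le1/z$, it gives

$$
\mathbb ER(M_1)\le1-\frac{p\tau}n\Big(1-\frac Cz\Big).
$$

If there is no false alarm, every $R(M_j)$ equals one. Hence (17) yields

$$
1-{\rm FAP}_+\le e^{-p\tau(1-C/z)}+\varepsilon .
$$

By concavity, $1-e^{-cx}\ge c(1-e^{-x})$ for $0\le c\le1$ and $x\ge0$. Also $1-e^{-p\tau}\ge1/(2z)$, so $\varepsilon$ can be absorbed in the relative error $C/z$. This proves (11).

For the sinusoid, let $R$ fall from $1$ at $\sqrt{2(z-1/z)}$ to $0$ at $\sqrt{2z}$. By (10), $\mathbb ER(M_1)\ge1-(\tau/n)(1+C/z)$. Since $\tau/n\le1/z$, (17) shows that no block exceeds $u$ with probability at least $e^{-\tau(1+C/z)}-\varepsilon$. Applying (10) to each gap, we obtain

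$$
{\rm FAP}_{\rm LS}\le1-e^{-\tau(1+C/z)}+\tau/z^2+ne^{-z}+\varepsilon .
$$

Here $1-e^{-\tau(1+C/z)}\le(1+C/z)(1-e^{-\tau})$ by concavity. The other terms are at most $C(1-e^{-\tau})/z$, because $1/z\le\tau\le z$. This proves (12).

The last assertion follows from $p\ge1$ and from $1-e^{-\tau}\ge\frac12\sqrt z\,e^{-z}$ for $W\ge1$. ∎

## 5 The case of an unknown noise level

Return to arbitrary sampling, and suppose that the variances are known only up to a common factor, which we may set to one in the calculation. For a fixed shape, a known frequency and an amplitude of either sign, the statistic used in B13 is

$$
z_3=-\frac{N_{\mathcal K}}2\ln\Big(1-\frac{H(\xi)^2}{|\xi|^2}\Big),\qquad N_{\mathcal K}=N_{\mathcal H}-2,
$$

where $H$ corresponds to $\Gamma=\{\pm\psi(\lambda)\}$. Under (A) and (B), for every $N_{\mathcal H}\ge3$,

$$
\Pr\{z_3>z\}\ge e^{-z}. \tag{18}
$$

To prove this, choose $\gamma=\xi\cdot\xi'/|\xi'|$ in Lemma 1. This is allowed because, given $\xi'$, the variable $\rho$ depends only on the component of $\xi$ orthogonal to $\xi'$. Each side of (4) is now $|\xi|^2$ times a variable that lies in $[0,1]$ and is independent of $|\xi|$. These two variables have the same moments, and hence the same law.

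It follows that $H^2/|\xi|^2$ is stochastically no smaller than $(\gamma^2+\gamma'^2)/|\xi|^2$, with $\gamma'$ as in Section 3.2. The vectors $\xi'/|\xi'|$ and $\psi(\lambda_0)$ are orthonormal and independent of $\xi$. So the last ratio has the beta distribution with parameters $1$ and $N_{\mathcal K}/2$, and it exceeds $x$ with probability $(1-x)^{N_{\mathcal K}/2}$. This gives (18).

## 6 Examples

### 6.1 Three measurements that halve the false alarm probability

We show that (7) cannot be improved at any level. Take three measurements of equal weight at the phases $0$, $\delta$ and $\pi$, a base model consisting of a free constant, and

$$
g(x)=\sin x+\sin2x .
$$

In the orthonormal basis $(1,1,-2)/\sqrt6$, $(-1,1,0)/\sqrt2$ of $\mathcal V$, the vector $\tilde h(\lambda)$ has the coordinates

$$
\tilde h_1=\frac4{\sqrt6}\sin\lambda+O(\delta),\qquad \tilde h_2=\frac\delta{\sqrt2}\,(\cos\lambda+2\cos2\lambda)+O(\delta^2).
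$$

Where $|\sin\lambda|\le\frac14$ we have $\cos\lambda+2\cos2\lambda\ge\frac34$, so $\tilde h_2>0$ for small $\delta>0$. Elsewhere $|\tilde h_1|$ is bounded away from zero and $\tilde h_2=O(\delta)$. Thus (B) holds, and every template lies within $O(\delta)$ of the upper unit semicircle.

The squared maximum of $\xi\cdot\psi$ over that semicircle is $\xi_1^2+\max(\xi_2,0)^2$. Its tail probability is the right-hand side of (7). Together with Theorem 1, this shows that

$$
{\rm FAP}_+(z)\to\tfrac12e^{-z}+\tfrac12\,{\rm erfc}\sqrt z\qquad(\delta\to0).
$$

With uneven coverage and a fixed sign, a non-sinusoidal periodogram can therefore have fewer false alarms than the LS one. In particular, the coverage assumption of Theorem 2 cannot be dropped.

### 6.2 A sinusoid with a weak high overtone

Fix $q>1$, $z>0$ and $W\ge0$ in the model (8). For large $k$, take

$$
g(x)=a_1\cos x+a_k\cos kx,\qquad a_k^2=\frac{q-1}{k^2-1},\qquad a_1^2=1-a_k^2 .
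$$

The Rice coefficient of this shape is exactly $q$. By (10), the maximum of $|Z_k|$ over a band of width $kW$ is $O(\sqrt{\ln k})$ in probability, whereas $a_k=O(1/k)$. So the field (9) converges uniformly, in probability, to the LS field. The maximum of the latter has no atoms (Ylvisaker 1968). Both ${\rm FAP}_+$ and ${\rm FAP}_\pm$ therefore tend to ${\rm FAP}_{\rm LS}$ as $k\to\infty$.

Combining this with Theorem 2 gives, for every $z>0$ at a known frequency,

$$
\sup_{g:\,q(g)=q}\ \frac{M_{\rm single}(z)}{{\rm FAP}_+(z)}=\sqrt q. \tag{19}
$$

Under the assumptions of Theorem 3 we obtain in the same way

$$
\sup_{g:\,q(g)=q}\ \frac{M_{\rm band}(z)}{{\rm FAP}_+(z)}\to q\qquad(z\to\infty,\ \ W\ge1,\ \ \tau\to0). \tag{20}
$$

### 6.3 The sawtooth and von Mises shapes

At a known frequency in the model (8), $\eta$ has zero mean over $\lambda$. A false alarm then requires an up-crossing, so $M_{\rm single}$ is a rigorous upper bound by Rice's formula. The symmetric sawtooth considered in B13 has $q=12/\pi^2$. Theorem 2 encloses its FAP at all levels:

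$$
e^{-z}\le{\rm FAP}_+(z)\le1.103\,e^{-z}.
$$

The von Mises function $\exp(\nu\cos x)$, $\nu>0$, takes each value at most twice per period. If the base model is a free constant, (B) thus holds whenever the data occupy three distinct phases. Theorem 1 then applies for every $\nu$, however poorly the narrow peaks are sampled.

Condition (B) is nevertheless needed in general. A pulse whose support is shorter than every gap between the observed phases produces at most $N$ templates. Its FAP is at most $N\,{\rm erfc}\sqrt z$, which is below $e^{-z}$ for large $z$.

## 7 Conclusions

For Gaussian errors and under conditions (A) and (B), the exponential law of the LS periodogram is the smallest false alarm probability available to any signal shape with a free phase and an amplitude of either sign. This holds for all samplings and all levels, and also when the noise scale is estimated from the data. Fixing the sign of the amplitude can reduce the probability to the value (7), and no further.

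In the model of uniform phase coverage, the sinusoid is extremal for a fixed sign as well. It is exactly extremal at a known frequency and, for timings with a regular density, asymptotically extremal in a band, uniformly in the shape. Equations (19) and (20) give the largest factors by which the fixed-shape formulae of B13 can be improved in that model.

We have not proved that ${\rm FAP}_+\ge{\rm FAP}_{\rm LS}$ holds exactly for every band and level in the model (8). Nor have we extended Theorem 3 to finite time series or to bands in which different harmonics overlap. These questions remain open.
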